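# Leakage Limits of Securely Aggregated Parity Data in Coded Federated Learning with Random Binary Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded federated learning protects against stragglers by having each client upload private random combinations of the random Fourier features of its records. Secure aggregation of these parity datasets has been suggested as a way to improve privacy. We determine how far this improvement goes in an explicit asymptotic model. There are $m$ independent uniform records in $\{\pm1\}^d$, a Gaussian kernel of bandwidth proportional to $\sqrt d$, and $q=\lfloor d^\alpha\rfloor$ features for a non-integer $\alpha>1$. The number $u$ of parity rows is of the order of $m$. With Gaussian coding, equal weights and $m\ge Cq^2/d$, the aggregate reveals $(1+o(1))\frac{q^2}{4}\ln(1+u/m)$ nats about the records. We also find the leakage of each client, and allow weights up to a constant multiple of their average. For $m\gg q^2/d$, no message, linear or not, leaks less to first order while estimating the whitened Hessian equally well. Finally, for equal weights and $d\ll m\le cq^2/d$, a computationally unbounded server approximately reconstructs almost all records from the aggregate alone.

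## I. Introduction

Edge devices hold much of the data used in machine learning, and their owners are often unwilling to release it. Federated learning leaves the data in place, but training must then wait for slow devices and links.

The CodedFedL scheme of Prakash et al. [1] reduces this delay with a single upload before training. Each client maps its records to random Fourier features [2], weights them, and multiplies them by a secret random matrix. The server adds the resulting parity datasets and uses the sum to replace late gradients.

Since only the sum is needed, it can be computed by secure aggregation [3]. The parity of each client is then masked by that of the others. The conclusion of [1] proposes this modification and leaves its privacy open. Three questions arise. How much does the sum reveal? Could another code reveal less? How many records must be pooled before they hide one another?

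**Overview of Results:** We answer these questions for uniform binary records, under the scaling assumptions (A1)–(A3) of Section II. The results concern the parity upload and do not include the gradients sent later.

- *Exact Leakage:* For Gaussian coding and $m\ge Cq^2/d$, we determine the mutual information between any set of records and the aggregate, up to $o(q^2)$. With equal weights the total is $\frac{q^2}{4}\ln(1+u/m)+o(q^2)$.
- *Converse for All Codes:* For $m\gg q^2/d$, the total leakage cannot be reduced to first order without a worse estimate of the whitened Hessian. This holds even for a nonlinear encoder that sees all clients' data and adds arbitrary noise.
- *Reconstruction Threshold:* One might expect pooling to protect the records once they outnumber the features. For equal weights, we show that exhaustive search approximately recovers almost all of them for $d\ll m\le cq^2/d$. With Gaussian coding, this order cannot be improved.
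- *Effect of Load Allocation:* Suppose that the load rule of [1] is used and that assigned computations almost always return in time. In the range of the leakage formula, the total leakage is then $(1+o(1))q^2/4$ bits, whatever the fixed redundancy ratio $u/m$.

**Related Works:** The privacy analyses in [1], [5] give upper bounds for a single matrix entry, following [4]. Zhou, Lafferty and Wasserman [6] give bounds of order $uq$ on the total information in a random projection. Sheffet [7] and Lev et al. [8] prove differential privacy guarantees for Gaussian sketches, and the Rényi bound of [8] is tight for suitable neighboring datasets. Those guarantees concern an adversary who knows all records but one. Elkordy et al. [9] give upper bounds on the leakage of securely aggregated model updates. We obtain matching upper and lower bounds, including the leading constant, for a server that knows no record.

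The scale $q^2$ is familiar from fingerprinting bounds for private Gaussian covariance estimation [10], and our test is a quadratic form of the tracing statistic [11]. In our setting the $q$ features are functions of only $d\ll q$ bits, so results for independent coordinates do not apply.

Iurada et al. [12] study reconstruction from the span of random features when $q\gg md$. We allow $m\gg q$, where the span carries no information. Covariance methods are known to detect more sources than there are measurements [13], [14], and we borrow the energy statistic used in such problems [15]. The random dictionaries in [14], [15] have independent columns. Ours has $2^d$ strongly correlated columns generated by $q(d+1)$ parameters. We handle it with the decomposition by polynomial degree used by Mei, Misiakiewicz and Montanari [16]. Our upper bound uses the classical link between information and sequential prediction [17].

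Section II gives the model, and Table I collects the notation. Section III states the results, Section IV presents the three lemmas behind them, and Section V concludes. The proofs are in the appendices.

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $d,\ q$ | dimensions of a record and of its feature vector |
| $m,\ u$ | numbers of records and of parity rows |
| $p_k$ | normalized squared weight of record $k$ |
| $m_e$ | effective number of records, $1/\sum_kp_k^2$ |
| $Z$ | aggregated parity features |
| $H$ | whitened weighted Hessian |

## II. Problem Setup and Data Model

We first describe what the server observes, and then state our assumptions.

### A. Securely Aggregated Parity

Let $X=(x_1,\dots,x_m)$ list the records of all clients. Up to a public scale factor, the feature vector $\phi(x)\in\mathbb R^q$ has coordinates
$$\phi_s(x)=\sqrt2\cos(\langle\omega_s,x\rangle+b_s).$$
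The frequencies $\omega_s\sim\mathcal N(0,\sigma^{-2}I_d)$ and the uniform phases $b_s$ are independent and public. We denote them collectively by $\Omega$.

Record $k$ has a weight $w_k$, which we treat as deterministic. In [1], $w_k^2$ is the probability that its gradient is missing at the deadline. Put $p_k=w_k^2/\sum_lw_l^2$. After rescaling, the aggregate $Z\in\mathbb R^{u\times q}$ has rows
$$Z_r=\sum_{k=1}^m g_{rk}\sqrt{p_k}\,\phi(x_k)^T,\qquad r\in[u].$$
The secret coefficients $g_{rk}$ are i.i.d. with mean $0$ and variance $1$. The code is *Gaussian* if they are standard normal.

### B. Data Model and Scaling

Fix $\rho>0$, $C_0\ge1$ and a non-integer $\alpha>1$. We let $d\to\infty$ and assume the following throughout.

- **(A1)** The records are independent and uniform on $\{\pm1\}^d$, and $\sigma^2=d/\rho$.
- **(A2)** $q=\lfloor d^\alpha\rfloor$.
- **(A3)** $\max_kp_k\le C_0/m$ and $m/C_0\le u\le C_0m$.

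Under (A1), the kernel value of two typical records tends to $e^{-\rho}$, so their feature vectors are far from orthogonal.

All results hold for every $\Omega$ in an event whose probability tends to one. This event is supplied by Lemma 1 and does not depend on the code. Outside the proof of that lemma, $\Omega$ is held fixed. Information is measured in nats, and constants $c,C$ may depend on $\rho,\alpha,C_0$.

Let $M=\mathbb E\,\phi(x)\phi(x)^T$ and $\psi=M^{-1/2}\phi$. The coded gradient stands in for a gradient whose Hessian, in these whitened coordinates, is proportional to
$$H=\sum_kp_k\,\psi(x_k)\psi(x_k)^T.$$
We measure an estimate $\hat H$ by $\mathbb E\|\hat H-H\|_F^2$. This is the mean squared error it causes in the gradient at a standard normal whitened model.

## III. Leakage Limits

### A. Leakage of the Gaussian Code

For $J\subseteq[m]$, write $x_J=(x_k)_{k\in J}$.

**Theorem 1.** *There is a constant $C_1$ such that, for the Gaussian code and $m\ge C_1q^2/d$, uniformly over $J\subseteq[m]$,*
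$$I(x_J;Z)=\frac{q^2}{4}\ln\frac{1+u\sum_kp_k^2}{1+u\sum_{k\notin J}p_k^2}+o(q^2).\tag{1}$$
*In particular, $I(X;Z)=\frac{q^2}4\ln(1+u/m_e)+o(q^2)$.*

The range of $m$ is optimal up to the constant, since the leakage cannot exceed the entropy $md\ln2$.

*Remark 1 (Gain from aggregation).* Take a fixed number $n$ of equally sized clients, equal weights, $u=\delta m$ and $m\gg q^2/d$. In units of $q^2/4$, each client leaks $\ln(1+n\delta)$ if its local parity is visible. After aggregation it leaks $\ln\frac{1+\delta}{1+\delta-\delta/n}$. For $n=30$ and $\delta=0.1$, these limits are about $1.39$ and $0.0030$.

*Remark 2 (Load allocation).* The load rule of [1] sets the expected number of returned data points, coded and uncoded, to $m$. With a reliable server this says $\sum_kw_k^2=u$, so $u/m_e=\sum_kw_k^4/u\in[u/m,1]$. If each processed record returns with probability $1-o(1)$, every $w_k^2$ is $1$ or $o(1)$. Then $u/m_e\to1$, and the total leakage is $(1+o(1))q^2/4$ bits. Lowering the redundancy concentrates the same leakage on fewer records.

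*Remark 3 (Labels).* Formula (1) is unchanged if the server also receives the parity of one-hot labels, provided that the labeled records are i.i.d., the number of classes is fixed, and each class has conditional probability at least a positive constant given the record. See Appendix D.

### B. Converse for Arbitrary Codes

**Theorem 2.** *Suppose that $md/q^2\to\infty$. Let $U$ be any randomized function of $X$ and $\Omega$. Assume that some estimate $\hat H=\hat H(U)$ satisfies one of the following:*

1. *$\mathbb E\|\hat H-H\|_F^2\le(1+o(1))\,q^2/(m_e+u)$;*
2. *$\mathbb E[\hat H\mid X]=H$ and $\mathbb E\|\hat H-H\|_F^2\le(1+o(1))\,q^2/u$.*

*Then*
$$I(X;U)\ge\frac{q^2}4\ln\Big(1+\frac u{m_e}\Big)-o(q^2).$$
*Both conditions can be met with $U=Z$ whenever the coefficients $g_{rk}$ have a bounded fourth moment.*

Thus the Gaussian code with secure aggregation is optimal to first order. The random signs also suggested in [1] cannot improve on it. Neither can more parity rows combined with added noise, at equal accuracy.

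### C. Reconstruction from the Aggregate

**Theorem 3.** *Let all weights be equal.*

*(a) Fix $\varepsilon\in(0,1)$ and a sub-Gaussian law for the coefficients. There is $c_1>0$ with the following property. If $m/d\to\infty$ and $m\le c_1q^2/d$, the server can compute from $Z$ and $\Omega$ a list such that, with probability tending to one:*

- *the list has at most $m$ points, each within Hamming distance $\varepsilon d$ of a record;*
- *all but $o(m)$ records are within distance $\varepsilon d$ of the list.*

*(b) Suppose that the code is Gaussian, $md/q^2\to\infty$ and $\ln m=o(d)$. For any list of at most $m$ points of $\{\pm1\}^d$ computed from $Z$ and $\Omega$, each record has expected distance at least $(\frac12-o(1))d$ from the list.*

The decoder in (a) examines up to $2^d$ candidates. It rules out information-theoretic privacy in this range, but we do not claim an efficient attack.

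## IV. Analyzing the Aggregated Parity

The features are strongly dependent. The first lemma shows that, after rescaling them and removing $o(q)$ directions, their inner products have Gaussian moments up to order four. For functions on the uniform cube, let $\|f\|_r$ be the $L^r$ norm and let
$$\|f\|_{\rm sg}=\inf\{a>0:\mathbb E e^{f^2/a^2}\le2\}.$$

**Lemma 1.** *With probability tending to one over $\Omega$, we have $M\succeq\operatorname{Cov}(\phi)\succeq I/C$, and there is a matrix $R$ with $\|R\|\le C$ such that $v=R\phi$ has the following properties.*

*(a) $\mathbb Ev=0$ and $\|\mathbb Evv^T-I\|_F^2=o(q)$. Both $\mathbb E|v|^4$ and $\mathbb E|\psi|^4$ equal $(1+o(1))q^2$.*

*(b) For every unit vector $\theta$, $\|\langle\theta,v\rangle\|_8\le C$ and $\|\langle\theta,v\rangle\|_{\rm sg}\le C\sqrt{q/d}$.*

*(c) For independent uniform $x,z$, $\mathbb E\langle v(x),v(z)\rangle^4\le(3+o(1))q^2$.*

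*(d) Uniformly over $z$ in a set $\mathcal G\subseteq\{\pm1\}^d$ of measure $1-o(1)$,*
$$\big\|\langle v(z),v(\cdot)\rangle/q-\kappa(\langle z,\cdot\rangle/d)\big\|_{\rm sg}=o(d^{-1/2}).$$
*Here $\kappa(t)=\sum_{k>\alpha}\kappa_kt^k$ depends only on $\rho$ and $\alpha$, all $\kappa_k$ are positive, and $\kappa(1)=1$.*

Since $|\phi|^2\le2q$, we also have $|v|^2,|\psi|^2\le Cq$ everywhere.

For a candidate record $z$, the server forms $\theta_z=R^Tv(z)/\sqrt q$ and the energy $Y(z)=|Z\theta_z|^2/u$. Define
$$f_z(x)=\frac{\langle v(z),v(x)\rangle}{\sqrt q},\qquad\mu(z)=\mathbb E_xf_z(x)^2,\qquad V(z)=\sum_lp_lf_z(x_l)^2.\tag{2}$$
Then $\mathbb E[Y(z)\mid X]=V(z)$. A typical unrelated record has $f_z^2$ of order one, while $f_z(z)^2\approx q$. This gap drives both the reconstruction and the following lower bound.

**Lemma 2.** *For the Gaussian code and $m\ge C_1q^2/d$, uniformly over $k\in J\subseteq[m]$,*
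$$I(x_k;Z\mid x_{J^c})\ge\frac{q^2p_k^2}{4\big(1/u+\sum_{l\in J}p_l^2\big)}-o(q^2/m).$$

The matching upper bound allows side information, which is what yields Theorem 2.

**Lemma 3.** *Let the code be Gaussian and $m\ge q^2/d$. Let $U$ be conditionally independent of $Z$ given $X$. If some $\hat H(U)$ satisfies $\mathbb E\|\hat H-H\|_F^2\le q^2/n_0$ with $n_0\ge cm$, then*
$$I(X;Z\mid U)\le\frac{q^2}4\ln(1+u/n_0)+o(q^2).$$

The lemmas are proved in Appendices A–C, and the theorems in Appendices D and E.

## V. Conclusion

For uniform binary records under (A1)–(A3), we have characterized the privacy gained by securely aggregating parity data. With equal weights, Gaussian coding begins to prevent reconstruction when the number of pooled records reaches the order $q^2/d$. Well beyond that point its leakage is given by (1), and no equally accurate code has a smaller total leakage to first order.

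We have not determined the constant in the threshold, nor whether it can be approached in polynomial time. Integer exponents $\alpha$, other record distributions, and the additional leakage from training gradients also remain open.

## Appendix A: Proof of Lemma 1

Write $f=\sum_{S\subseteq[d]}\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Let $x^i$ be $x$ with coordinate $i$ flipped. We use hypercontractivity [18, Ch. 9],
$$\|f\|_r^2\le\sum_S(r-1)^{|S|}\hat f(S)^2\qquad(r\ge2),\tag{3}$$
and concentration on the cube [19, Ch. 5]:
$$\sup_x\sum_i\big(f(x)-f(x^i)\big)_+^2\le a\quad\Longrightarrow\quad\Pr(f>\mathbb Ef+t)\le e^{-t^2/a}.\tag{4}$$
It suffices to prove each $o(\cdot)$ estimate in probability over $\Omega$, since deterministic error sequences can then be chosen to decay slowly enough.

**Step 1: A regularity event.** Standard Gaussian estimates show that, with probability tending to one, for all $s$ and $i$,
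$$\big||\omega_s|^2-\rho\big|\le d^{-1/3},\quad|\omega_{si}|\le d^{-1/3},\quad\|(\omega_{si})\|^2\le Cq/d,\quad\sum_{s,i}\omega_{si}^4\le Cq/d.$$
Call this event $\mathcal E$. Statements about a fixed $\Omega$ below assume $\mathcal E$, while $\mathbb E_\Omega$ is unconditional.

By Taylor's formula,
$$\phi_s(x)-\phi_s(x^i)=-2\sqrt2\sin(\langle\omega_s,x\rangle+b_s)\,\omega_{si}x_i+O(\omega_{si}^2).$$
The $q\times d$ matrix of these differences therefore has operator norm at most $C\sqrt{q/d}$ for every $x$. Applying (4) to both signs of a linear form gives
$$\|\langle\theta,\phi-\mathbb E\phi\rangle\|_{\rm sg}\le C|\theta|\sqrt{q/d}.\tag{5}$$
Let $\|B\|\le C$, and let $e$ be a unit vector along $B\phi(x)$. Then $|B\phi(x)|-|B\phi(x^i)|\le\langle B^Te,\phi(x)-\phi(x^i)\rangle$. Hence (4) also applies to $|B\phi|$, and
$$(\mathbb E|B\phi|^4)^{1/4}\le(\mathbb E|B\phi|^2)^{1/2}+C\sqrt{q/d}.\tag{6}$$

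**Step 2: The high-degree part.** Expanding $\prod_i(\cos\omega_{si}+\mathrm ix_i\sin\omega_{si})$ gives
$$\hat\phi_s(S)=\sqrt2\cos(b_s+|S|\pi/2)\prod_{i\in S}\sin\omega_{si}\prod_{i\notin S}\cos\omega_{si}.\tag{7}$$
Put $j=\lfloor\alpha\rfloor$ and $\pi_k=e^{-\rho}\rho^k/k!$, and define
$$\nu(b)=\sum_{k>j}2\pi_k\cos^2(b+k\pi/2),\qquad\gamma_k=\mathbb E_b\frac{2\cos^2(b+k\pi/2)}{\nu(b)}.$$
The function $\nu$ is bounded above and away from zero, because both parities occur in its sum. The numbers $\gamma_k$ are positive and depend only on the parity of $k$. Set $\kappa_k=\gamma_k\pi_k$ for $k>j$, so that $\kappa(1)=1$.

Let $\phi_s^\circ=\phi_s/\sqrt{\nu(b_s)}$, and let $\xi_s$ be its part of degree greater than $j$. By the sign symmetry of $\omega_{si}$, distinct coefficients of $\phi_s^\circ$ are orthogonal under $\mathbb E_\Omega$. Their second moments are
$$\lambda_S=\gamma_{|S|}\beta^{|S|}(1-\beta)^{d-|S|},\qquad\beta=\tfrac12(1-e^{-2\rho/d})\le\rho/d.$$
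For fixed $A\ge1$ and a fixed integer $D\ge0$,
$$\sum_{|S|>D}A^{|S|}\lambda_S^2\le C\sum_{k>D}(Ad\beta^2)^k=O(d^{-D-1}).\tag{8}$$
This is $o(1/q)$ when $D=j$. Also, (7) gives
$$\sum_SA^{|S|}\hat\xi_s(S)^2\le Ce^{A|\omega_s|^2}.\tag{9}$$
The law of $\xi_s(x)$ over $\Omega$ does not depend on $x$. Hence (3) and (9) show that each of its moments is bounded as $d\to\infty$.

**Step 3: Second moments.** The square of the product over $i$ in (7) is the probability of $S$ when each $i$ is included independently with probability $\sin^2\omega_{si}$. On $\mathcal E$, the size of this random set converges in total variation to $\mathrm{Poisson}(\rho)$, uniformly in $s$.

Consider the Gram matrix of the parts of $\phi^\circ_1,\dots,\phi_q^\circ$ of degree greater than $2j+1$. Its diagonal is bounded away from zero. By (8), its off-diagonal part has expected squared Frobenius norm $O(q^2d^{-2j-2})=o(1)$. This Gram matrix is dominated by $\operatorname{Cov}(\phi^\circ)$, which proves $\operatorname{Cov}(\phi)\succeq I/C$.

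Similarly, $N=\mathbb E_x\xi\xi^T$ has diagonal entries $1+o(1)$, and (8) gives $\|N-I\|_F^2=o(q)$.

Now let $\Gamma_{ss'}=\sum_S7^{|S|}\hat\xi_s(S)\hat\xi_{s'}(S)$. Its diagonal is bounded by (9). Its off-diagonal part $\Gamma'$ satisfies $\|\Gamma'\|_F^2=o(q)$ by (8). Let $P$ be the projection onto the orthogonal complement of

- the vectors $(\hat\phi^\circ_s(S))_{s\le q}$ with $|S|\le j$, and
- the eigenvectors of $\Gamma'$ with eigenvalue greater than $1$.

Then $\operatorname{rank}(I-P)\le(d+1)^j+\|\Gamma'\|_F^2=o(q)$. Define
$$v=P\phi^\circ=P\xi,$$
which has the form $R\phi$ with $\|R\|\le C$, and has mean zero. The bounds on the rank and on $N-I$ imply
$$\|PNP-I\|_F^2=o(q),\quad\|(I-P)N(I-P)\|_F^2=o(q),\quad\mathbb E_x|(I-P)\xi|^2=o(q).\tag{10}$$
In particular $\mathbb E|v|^2=(1+o(1))q$, while $\mathbb E|\psi|^2=q$. Together with (6) and Jensen's inequality, this proves (a). Since $P\Gamma P\preceq CI$, inequalities (3) and (5) prove (b).

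**Step 4: The fourth moment.** For fixed $x,z$, the products $\xi_s(x)\xi_s(z)$ are i.i.d. with bounded moments. Let $K(x,z)$ be their mean and $L(x,z)$ their second moment. Then
$$\mathbb E_\Omega\langle\xi(x),\xi(z)\rangle^4\le3q^2L^2+C\big(q+q^2|K|+q^3K^2+q^4K^4\big).\tag{11}$$
We have $K=\sum_{|S|>j}\lambda_S\chi_S(x)\chi_S(z)$. By (3) and (8), $\mathbb E_{x,z}K^4=o(q^{-2})$. So the term in parentheses has mean $o(q^2)$.

By sign symmetry, $L=\sum_S\ell_S\chi_S(x)\chi_S(z)$, where $\ell_S=\mathbb E_\Omega\big[\widehat{\xi_1^2}(S)^2\big]$. These coefficients are nonnegative, have bounded sum, and depend only on $|S|$. Hence $\ell_S\le C/d$ unless $S$ is $\emptyset$ or $[d]$. Cauchy–Schwarz gives
$$\big|\widehat{\xi_1^2}([d])\big|=\Big|\sum_S\hat\xi_1(S)\hat\xi_1(S^c)\Big|\le7^{-d/2}\Gamma_{11},$$
so $\ell_{[d]}\to0$. Also $\ell_\emptyset=\mathbb E_\Omega N_{11}^2\to1$ by bounded convergence. Therefore $\mathbb E_{x,z}L^2=\sum_S\ell_S^2\to1$.

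Put $F_0=\langle\xi(x),\xi(z)\rangle/\sqrt q$. We have shown that $\mathbb E_\Omega\mathbb E_{x,z}F_0^4\le3+o(1)$. To pass to a fixed $\Omega$, we use the argument of the Welch bound. For a standard normal $g\in\mathbb R^q$,
$$q^2\,\mathbb E_{x,z}F_0^4=|\mathbb E\xi^{\otimes4}|^2\ge\frac{\langle\mathbb E\xi^{\otimes4},\mathbb Eg^{\otimes4}\rangle^2}{|\mathbb Eg^{\otimes4}|^2}=\frac{3(\mathbb E|\xi|^4)^2}{q(q+2)}.$$
On $\mathcal E$ the right side is at least $(3-o(1))q^2$. Markov's inequality now gives $\mathbb E_{x,z}F_0^4\to3$ in probability.

Let $F_1=\langle v(x),v(z)\rangle/\sqrt q$. By (10), $\|F_1-F_0\|_2\to0$ and $\|F_1\|_2\to1$. By (b), $\|F_1\|_8\le C$. Hölder's inequality gives
$$\|F_1\|_4^4\le\|F_1\|_4^3\|F_0\|_4+\|F_1\|_6^3\|F_1-F_0\|_2.$$
Hence $\|F_1\|_4\le\|F_0\|_4+o(1)$, which proves (c).

**Step 5: The limiting kernel.** Let $t=\langle x,z\rangle/d$. We have $\prod_i(1-\beta\pm\beta x_iz_i)=e^{-\rho(1\mp t)}$. Separating even and odd degrees yields
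$$\sum_S\lambda_S\chi_S(x)\chi_S(z)=\sum_{k\ge0}\gamma_k\pi_kt^k.$$
For fixed $k$, $\sum_{|S|=k}\chi_S(x)\chi_S(z)=(dt)^k/k!+O(d^{k-1})$. Removing the degrees $k\le j$ gives $K(x,z)=\kappa(t)+O(1/d)$, uniformly.

Set $\Lambda=(q/d)^{1/4}$ and $\tilde\xi_s=\xi_s(z)\mathbf 1\{|\xi_s(z)|\le\Lambda\}$. Since $\Lambda$ grows as a power of $d$, the moment bounds of Step 2 have two consequences. First, $\tilde\xi=\xi(z)$ with probability $1-o(1)$. Second, $\mathbb E_\Omega\tilde\xi_s\phi^\circ_s(x)=K(x,z)+O(1/d)$. Let
$$h(x,z)=\frac1q\sum_s\big(\tilde\xi_s\phi_s^\circ(x)-\mathbb E_\Omega\tilde\xi_s\phi_s^\circ(x)\big).$$
By Hoeffding's inequality, $h$ is sub-Gaussian over $\Omega$ with variance proxy $C\Lambda^2/q=C/(d\Lambda^2)$. Thus $\mathbb E_\Omega e^{d\Lambda h^2}\to1$ uniformly in $x,z$. By Markov's inequality and (10), all but an $o(1)$ fraction of pairs $(\Omega,z)$ satisfy
$$\tilde\xi=\xi(z),\qquad\|h(\cdot,z)\|_{\rm sg}\le(d\Lambda)^{-1/2},\qquad|(I-P)\xi(z)|=o(\sqrt q).$$
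Let $\mathcal G$ be the set of such $z$. For $z\in\mathcal G$,
$$\frac{\langle v(z),v(x)\rangle}q-K(x,z)=h(x,z)+O(1/d)-\frac{\langle(I-P)\xi(z),\phi^\circ(x)\rangle}q.$$
The left side has mean zero in $x$, so we may center each term on the right. Each centered term has sub-Gaussian norm $o(d^{-1/2})$, the last one by (5). This proves (d). ∎

## Appendix B: Proof of Lemma 2

Fix $x_{J^c}$ and a value $z$. Let $Q$ be the law of $(X,Z)$ given $x_{J^c}$, and let $Q_z$ be the law given also $x_k=z$. The mutual information is the average divergence between their $Z$-marginals. By the Donsker–Varadhan inequality, any function $T$ of $(Z,z,x_{J^c})$ that is integrable and bounded above satisfies
$$I(x_k;Z\mid x_{J^c})\ge\mathbb E_{z,x_{J^c}}\big[\mathbb E_{Q_z}T-\ln\mathbb E_Qe^T\big].\tag{12}$$

**The test.** With the notation (2), put $V_0=\mathbb E_QV(z)$. We first show that $V_0\to1$ in probability. Let $N_v=\mathbb Evv^T$. Then $\mu(z)=v(z)^TN_vv(z)/q$, and
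$$\mathbb E\big|\mu(z)-|v(z)|^2/q\big|\le\|N_v-I\|_F\|N_v\|_F/q=o(1).$$
By Lemma 1(a), $|v(z)|^2/q\to1$ in $L^2$. By Lemma 1(b), $\mathbb E(V_0-\mu(z))^2\le C/m$. This proves the claim.

Choose $\eta\to0$ so slowly that $\mathcal A=\{V_0\le1+\eta\}$ has probability $1-o(1)$ and $1/q+q/m=o(\eta)$. Define
$$a=\frac1u+\sum_{l\in J}p_l^2,\qquad\tau=\frac{qp_k}{2a}\le Cq,\qquad T=\tau\,\mathbf 1_{\mathcal A}\min\{Y(z)-V_0,\eta\}.$$

**Mean under $Q_z$.** Given $X$, the energy $Y(z)$ is distributed as $V(z)\chi_u^2/u$. Using $f_z(z)^2\le Cq$ and Lemma 1(b), we obtain
$$\mathbb E_{Q_z}(Y-V_0)=p_k\big(|v(z)|^4/q-\mu(z)\big),\qquad\mathbb E_{Q_z}(Y-V_0)^2\le C\Big(\frac1m+\frac{q^2}{m^2}\Big).$$
Since $(y-\eta)_+\le y^2/\eta$, clipping lowers the mean by $o(q/m)$. Averaging with Lemma 1(a) and $|v|^2\le Cq$ gives
$$\mathbb E\,\mathbb E_{Q_z}T\ge\tau qp_k-o(q^2/m).\tag{13}$$

**Exponential moment under $Q$.** Outside $\mathcal A$ we have $T=0$, so assume $\mathcal A$. If $V\le V_0+\eta$, the chi-square moment generating function gives
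$$\ln\mathbb E\big[e^{\tau(Y-V)}\mid X\big]\le\frac{\tau^2V^2/u}{1-2\tau V/u}\le(1+o(1))\frac{\tau^2}u.$$
If $V>V_0+\eta$, then $T\le\tau(V-V_0)$. In both cases,
$$\mathbb E[e^T\mid X]\le\exp\big(\tau(V-V_0)+(1+o(1))\tau^2/u\big).\tag{14}$$

Under $Q$, the difference $V-V_0=\sum_{l\in J}p_l(f_z(x_l)^2-\mu(z))$ has independent centered terms. Let $s=\tau p_l$, so that $s\le Cq/m\le Cd/(C_1q)=o(1)$. If $C_1$ is large, Lemma 1(b) gives $\mathbb E_xe^{4sf_z^2}\le2$ for every $z$. We apply $e^y\le1+y+y^2/2+|y|^3e^{|y|}$, and bound the remainder by Hölder's inequality with exponents $4/3$ and $4$. Since $\|f_z\|_8\le C$,
$$\ln\mathbb E_xe^{s(f_z^2-\mu(z))}\le\frac{s^2}2\operatorname{Var}_x(f_z^2)+Cs^3.$$
Lemma 1(c) and $\mu(z)\to1$ give $\mathbb E_z\operatorname{Var}_x(f_z^2)\le2+o(1)$. Summing over $l\in J$ and using (14), we get
$$\mathbb E\ln\mathbb E_Qe^T\le(1+o(1))\,\tau^2a.$$
By (12) and (13), the information is at least $\tau qp_k-\tau^2a-o(q^2/m)$, which is the claimed bound. ∎

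## Appendix C: Proof of Lemma 3

Given $(X,U)$, the whitened rows $\zeta_r=M^{-1/2}Z_r^T$ are i.i.d. $\mathcal N(0,H)$. Lemma 1(a) gives
$$\mathbb E\|H-I\|_F^2=\frac{\mathbb E|\psi|^4-q}{m_e}=(1+o(1))\frac{q^2}{m_e}.\tag{15}$$
Thus $\mathbb E\|H\|_F^2=o(q^2)$. Jensen's inequality gives $\mathbb E(\operatorname{tr}H)^2\le\mathbb E|\psi|^4$. Hence
$$\mathbb E\|\zeta_r\zeta_r^T-H\|_F^2=\mathbb E\big[(\operatorname{tr}H)^2+\|H\|_F^2\big]\le(1+o(1))q^2.\tag{16}$$

Let $\eta=(q/m)^{1/4}$, and let $\mathcal C$ be the convex set of symmetric matrices $A\succeq(1-\eta)I$. The matrix Chernoff bound [20] applies to a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $b$, whose mean is $I$. It says that the sum lies outside $\mathcal C$ with probability at most $qe^{-\eta^2/(2b)}$. Here $b\le Cq/m$, so
$$\Pr(H\notin\mathcal C)\le qe^{-c\sqrt{m/q}}=o\big(1/(md)\big).$$
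The last step holds because $m/q\ge q/d$, so that $m$, $q$ and $d$ are bounded by fixed powers of $m/q$.

After $r$ rows, form the estimate
$$H_r=\frac{n_0\hat H+\sum_{i\le r}\zeta_i\zeta_i^T}{n_0+r}.$$
The errors $\zeta_i\zeta_i^T-H$ are independent and centered given $(X,U)$. By (16),
$$\mathbb E\|H_r-H\|_F^2\le(1+o(1))\frac{q^2}{n_0+r}.$$
Let $\tilde H_r$ be the Frobenius projection of $H_r$ onto $\mathcal C$. When $H\in\mathcal C$, projecting does not increase the distance to $H$.

The divergence between centered Gaussians is half the Bregman divergence of $-\ln\det$. On $\mathcal C$, the Hessian of this function is at most $(1-\eta)^{-2}$. So for $H\in\mathcal C$,
$$D\big(\mathcal N(0,H)\,\big\|\,\mathcal N(0,\tilde H_r)\big)\le\frac{\|H_r-H\|_F^2}{4(1-\eta)^2}.$$

Conditioning on whether $H\in\mathcal C$ costs at most $\ln2$. The case $H\notin\mathcal C$ contributes $o(1)$, since $X$ has entropy at most $md\ln2$. In the other case, mutual information is at most the average divergence from any reference law for the rows given $U$. We take the law that draws row $r+1$ from $\mathcal N(0,\tilde H_r)$. The chain rule for divergence gives
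$$I(X;Z\mid U)\le O(1)+(1+o(1))\frac{q^2}4\sum_{r=0}^{u-1}\frac1{n_0+r}=\frac{q^2}4\ln\Big(1+\frac u{n_0}\Big)+o(q^2).\qquad∎$$

## Appendix D: Proofs of Theorems 1 and 2

**Theorem 1.** Order the records so that $J=\{1,\dots,\ell\}$, and put $a_k=1/u+\sum_{l\ge k}p_l^2$. By (A3), $p_k^2/a_k=\ln(a_k/a_{k+1})+O(m^{-2})$. The chain rule and Lemma 2 give
$$I(x_J;Z)\ge\frac{q^2}4\ln\frac{a_1}{a_{\ell+1}}-o(q^2),\qquad I(x_{J^c};Z\mid x_J)\ge\frac{q^2}4\ln(ua_{\ell+1})-o(q^2).$$
The two left sides add up to $I(X;Z)$. Apply Lemma 3 with constant $U$ and $\hat H=I$. By (15), we may take $n_0=(1-o(1))m_e$, so
$$I(X;Z)\le\frac{q^2}4\ln(ua_1)+o(q^2).$$
Both lower bounds are therefore equalities up to $o(q^2)$, which proves (1). ∎

**Remark 3.** The two lower bounds survive additional observations, so only the upper bound needs checking. Let $y'$ be the one-hot label with its last coordinate removed. Observing the label parity is equivalent to replacing $\phi$ by $\phi^+=(\phi,\sqrt q,y')$.

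Consider $F=\langle\theta,\phi\rangle+a_0\sqrt q+\langle a,y'\rangle$. Its conditional variance given $x$ shows that $\|F\|_2\ge c|a|$. The sum of its first two terms has norm at least $c|\theta|$ by Lemma 1, and at least $\sqrt q(|a_0|-\sqrt2|\theta|)$ by the triangle inequality. Hence $\mathbb E\phi^+\phi^{+T}\succeq I/C$, and the whitened vector satisfies $|\psi^+|^2\le Cq$.

Up to a rotation, $\psi^+=(\psi,\psi')$ with $\mathbb E|\psi'|^2=O(1)$. Thus $\mathbb E|\psi'|^4=O(q)$ and $\mathbb E|\psi^+|^4=(1+o(1))q^2$. Appendix C uses only these bounds and an $O(md)$ bound on the entropy, so it applies to the labeled records. ∎

**Theorem 2.** Under condition 2, the estimate $(m_eI+u\hat H)/(m_e+u)$ satisfies condition 1, by (15) and unbiasedness. So assume condition 1.

Fix $A\ge1$. Let $Z'$ be an auxiliary Gaussian parity of the same records, with $u'=\lceil Am\rceil$ rows and fresh coefficients. Since $md/q^2\to\infty$, Theorem 1 applies to $Z'$. Lemma 3 applies with $n_0=(1-o(1))(m_e+u)$. Therefore
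$$I(X;U)\ge I(X;Z')-I(X;Z'\mid U)\ge\frac{q^2}4\ln\frac{1+u'/m_e}{1+u'/(m_e+u)}-o(q^2).$$
The logarithm is at least $\ln(1+u/m_e)-C/A$. Letting $d\to\infty$ and then $A\to\infty$ proves the bound.

For the last assertion, take $\hat H=u^{-1}\sum_r\zeta_r\zeta_r^T$, which is unbiased. For non-Gaussian coefficients, (16) gains the term $(\mathbb Eg^4-3)\,\mathbb E|\psi|^4/m_e=o(q^2)$. So condition 2 holds. ∎

## Appendix E: Proof of Theorem 3

**Part (a).** Since $\alpha>1$, we have $|\kappa(t)|\le t^2$ on $[-1,1]$. Since both parities occur in $\kappa$, we have $|\kappa|<1$ on $[-1,1)$. Fix a small $\gamma>0$ such that $|\kappa|<1-7\gamma$ on $[-1,1-\varepsilon]$.

For each $z\in\mathcal G$, the server computes the score
$$F(z)=\frac mq\big(Y(z)-\mu(z)\big).$$
It accepts $z$ if $F(z)\ge1-3\gamma$. It outputs a maximal set of accepted points whose pairwise distances exceed $\varepsilon d$.

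Write $g_z=f_z/\sqrt q$, $t=\langle z,x\rangle/d$ and $t_k=\langle z,x_k\rangle/d$. Then
$$\frac mq\big(V(z)-\mu(z)\big)=\sum_k\big(g_z(x_k)^2-\mathbb Eg_z^2\big).\tag{17}$$
We treat distant records, nearby records and coding noise in turn.

*Distant records.* Let $W=g_z^2\mathbf 1\{|t|\le\gamma\}$. Lemma 1(d) and $\|t\|_{\rm sg}\le C/\sqrt d$ give $\|\sqrt W\|_{\rm sg}\le C_2\gamma/\sqrt d$ for large $d$. Hence $\mathbb Ee^{2sW}\le2$ for $s=d/(2C_2^2\gamma^2)$. Lemma 1(b) gives $\mathbb EW^4\le C/q^4$. By $e^y\le1+y+y^2e^{|y|}$ and Cauchy–Schwarz,
$$\mathbb Ee^{\pm s(W-\mathbb EW)}\le1+Cs^2/q^2.$$
Consequently,
$$\Pr\Big(\Big|\sum_k\big(W(x_k)-\mathbb EW\big)\Big|>\gamma\Big)\le2\exp\big(-s\gamma+Cms^2/q^2\big).$$
Take $\gamma$ small enough that $s\gamma\ge3d$, and then $c_1$ small enough that $Cms^2/q^2\le d$. A union bound now covers all $z\in\mathcal G$.

*Nearby records.* The terms with $|t|>\gamma$ have total mean at most $Cme^{-\gamma^2d/2}=o(1)$. Since $m$ is polynomial in $d$, with probability tending to one all pairs $k\ne l$ satisfy $|\langle x_k,x_l\rangle|\le d^{2/3}$. The normalized Gram matrix of any $r$ records then has norm at most $1+rd^{-1/3}$. This bounds the sum of their $t_k^2$ for every $z$.

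Taking $r=\lceil2/\gamma^2\rceil$ shows that fewer than $r$ records have $|t_k|>\gamma$, and that
$$\sum_{k:|t_k|>\gamma}t_k^2\le1+o(1).\tag{18}$$
Every point of the cube has mass $2^{-d}$, so $\max|f|\le C\sqrt d\,\|f\|_{\rm sg}$ for every $f$. Lemma 1(d) therefore gives $g_z(x_k)=\kappa(t_k)+o(1)$, uniformly.

*Coding noise.* Given $X$, and when $V(z)>0$, the ratio $Y(z)/V(z)$ averages $u$ independent variables of mean one and bounded sub-exponential norm. Since $u/d\to\infty$, Bernstein's inequality and a union bound give $|Y(z)-V(z)|\le CV(z)\sqrt{d/u}$ for all $z$, with probability tending to one. By (17) and the preceding estimates, $mV(z)/q\le C(m/q+1)$ on $\mathcal G$. The resulting error in $F$ is at most $C\sqrt{c_1}+o(1)$, which is below $\gamma$ for small $c_1$.

Combining the three parts, with probability tending to one,
$$\Big|F(z)-\sum_{k:|t_k|>\gamma}\kappa(t_k)^2\Big|\le3\gamma\qquad\text{for all }z\in\mathcal G.$$
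Every record in $\mathcal G$ is therefore accepted, and by maximality it lies within $\varepsilon d$ of the list. By Markov's inequality, only $o(m)$ records lie outside $\mathcal G$.

Conversely, let $z$ be accepted. From $\kappa(t)^2\le|\kappa(t)|t^2$ and (18), we get $\max_k|\kappa(t_k)|\ge1-7\gamma$. Hence some $t_k>1-\varepsilon$, so $z$ is within distance $\varepsilon d/2$ of $x_k$. Two listed points cannot be this close to the same record, so the list has at most $m$ points.

**Part (b).** Independence and symmetry of the records, together with Theorem 1, give
$$I(x_k;Z)\le I(X;Z)/m\le Cq^2/m=o(d).$$
For a fixed nonempty list $\mathcal L$ of at most $m$ points and a uniform $x$,
$$\mathbb E\exp\Big(s\max_{z\in\mathcal L}\langle x,z\rangle\Big)\le me^{s^2d/2}.$$
The Donsker–Varadhan inequality, optimized over $s>0$, yields
$$\mathbb E\max_{z\in\mathcal L(Z)}\langle x_k,z\rangle\le\sqrt{2d\,\big(I(x_k;Z)+\ln m\big)}=o(d).$$
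The Hamming distance between $x_k$ and $z$ is $(d-\langle x_k,z\rangle)/2$, which proves the claim. ∎
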